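# A short proof that learnable and predictive theories are testable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Al-Najjar, Sandroni, Smorodinsky and Weinstein showed that, with finitely many outcomes per period, theories with a learnable and predictive representation can be tested in finite time: an expert who knows such a process passes with high probability, and an uninformed expert cannot manipulate the test. We give a short, self-contained proof that uses no law of large numbers and no covariance estimate. It relies on a different test, in which the expert announces a date and may then have to guess a fixed number of outcomes. An appendix gives a separate short proof for the original frequency test with binary outcomes.

## 1. Introduction

Anyone who pays for forecasts would like to find out, sooner or later, whether the forecaster knows anything. This is hard when forecasts are probabilistic and the forecaster is strategic. If a test accepts in finite time, and is likely to accept the true process whatever that process may be, then an ignorant expert can randomize so as to be accepted with high probability on every path.

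Which restrictions on theories remove this obstacle? Al-Najjar, Sandroni, Smorodinsky and Weinstein [1] consider theories that are mixtures over a parameter with two properties:

1. *Learnability:* forecasts based on the data alone approach those of someone who is also told the parameter.
2. *Predictiveness:* given the parameter, early outcomes say almost nothing about remote ones.

They prove that the class $\mathcal P^\star$ of these theories is testable by a test that always ends in finite time. Their proof makes each property uniform over most parameters, extracts a sequence of dates with vanishing covariances, and invokes a law of large numbers of Lehrer [7].

We prove the same theorem, for any finite set of at least two outcomes, from one observation. Call a path *repeating* if its outcome at date $2n$ always equals its outcome at date $n$. Such a path can be recovered from its tail. By a zero–one law, a predictive parameter therefore puts all the mass it gives to repeating paths on a single path. On that path, learning the parameter amounts to learning the outcomes themselves. So a true expert almost surely either sees the repetition break down or becomes able to guess what comes next. A false expert cannot count on either, because Nature can generate a repeating path by tossing a fresh coin at every odd date.

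The test asks for exactly this alternative. As in [1], the expert commits to a learning date in advance, and there is no bound on the date he may choose. We also recover the stronger forms of non-manipulability established in [1].

### 1.1. Literature

Manipulability was discovered for calibration by Foster and Vohra [4], and extended to finite-horizon tests by Sandroni [12] and to tests that accept in finite time by Olszewski and Sandroni [10]. Olszewski [8] surveys the subject. Dekel and Feinberg [3] and Olszewski and Sandroni [9] construct non-manipulable tests for unrestricted theories, but those tests need not reach a verdict in finite time. The finite-time verdict is thus the substance of the theorem in [1], and we include it in our statement.

Closest to our argument is [1] itself, from which we borrow three ideas. Our coin-tossing process is a version, with all biases equal to zero or one, of the process in its Proposition 4.2, which its authors relate to an example of Jackson, Kalai and Smorodinsky [5]. The fact that a forecast above one half singles out a continuation is used in its Proposition 3.1. The passage from a random path to a deterministic one is its Corollary 1. The zero–one law we need is also known: see [5] and Al-Najjar and Shmaya [2, Section 5]. We include its proof.

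Pomatto [11] characterizes testable classes in general, and shows that optimal tests compare the expert with a Bayesian benchmark. Similarly, the positive result in [10] excludes theories near a fixed one. Our coin-tossing process serves as such a benchmark, although we use neither result. The work lies in separating it from all of $\mathcal P^\star$, and we have not seen this done by means of repeating paths.

## 2. Tests and their properties

### 2.1. Model and notation

- The outcome set is $A=\{0,1,\dots,k\}$, with $k\ge1$.
- A path is a sequence $h=(a_1,a_2,\dots)\in H^\infty=A^{\mathbb N}$. We write $h^t$ both for its first $t$ outcomes and for the event that they occur.
- $\mathcal F_n^m$ is the $\sigma$-algebra generated by the outcomes at dates $n$ through $m$, where $m=\infty$ is allowed, and $\mathcal F^t=\mathcal F_1^t$.
- A *theory* is a probability measure on $H^\infty$. The set of theories is $\mathcal P$.

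### 2.2. Tests

A *test* is a measurable map $\tau:\mathcal M\times H^\infty\to\{0,1\}$, where $\mathcal M$ is a space of messages and $1$ means that the expert passes. If he draws his message from $\varphi\in\Delta(\mathcal M)$ and the data follow $\mu$, he passes with probability

$$V(\varphi,\mu)=\int \mu\{h:\tau(\mathbf m,h)=1\}\,d\varphi(\mathbf m).$$

Inside $V$, a message or a path stands for the corresponding Dirac measure. The definitions below are those of [1].

**Definition 1.** A class $\mathcal P'\subseteq\mathcal P$ is *$\epsilon$-testable by $\tau$* if

1. each $\mu\in\mathcal P'$ has a message $\mathbf m$ with $V(\mathbf m,\mu)>1-\epsilon$; and
2. for each $\varphi\in\Delta(\mathcal M)$, some $\mu\in\mathcal P'$ has $V(\varphi,\mu)<\epsilon$.

The class is *testable* if such a test exists for each $\epsilon>0$.

## 3. Learnable and predictive theories

### 3.1. Representations

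A *representation* of $\mu$ consists of a probability space $(\Theta,\mathcal B,\lambda)$ and theories $\mu_\theta$ such that, for each event $S$, the map $\theta\mapsto\mu_\theta(S)$ is measurable and $\mu(S)=\int\mu_\theta(S)\,d\lambda(\theta)$.

**Definition 2.** A representation is *learnable* if, for $\lambda$-a.e. $\theta$ and every integer $l\ge0$,¹

$$\lim_{t\to\infty}\ \sup_{n\ge t,\ S\in\mathcal F_n^{n+l}}\big|\mu(S\mid h^t)-\mu_\theta(S\mid h^t)\big|=0\qquad\text{for }\mu_\theta\text{-a.e. }h.\tag{1}$$

**Definition 3.** A theory $p$ is *sufficient for predictions* if, whenever $p(h^t)>0$,

$$\lim_{n\to\infty}\ \sup_{S\in\mathcal F_n^\infty}\big|p(S\mid h^t)-p(S)\big|=0.\tag{2}$$

A representation is *predictive* if $\lambda$-a.e. $\mu_\theta$ has this property.

The class $\mathcal P^\star$ consists of the theories having a representation that is both learnable and predictive. A theory that is itself sufficient for predictions belongs to $\mathcal P^\star$, as we see by taking $\Theta$ to be a single point. In particular, $\mathcal P^\star$ contains every Dirac measure.

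¹ There are countably many finite histories. Hence, for $\lambda$-a.e. $\theta$, every finite history that is $\mu$-null is also $\mu_\theta$-null, and both conditional probabilities in (1) are defined $\mu_\theta$-almost surely.

### 3.2. Repeating paths

Let

$$R=\{h\in H^\infty:\ a_{2n}=a_n\text{ for all }n\ge1\}.$$

**Proposition 3.1.** *If $p$ is sufficient for predictions, there is a path $z$ with $p(R\setminus\{z\})=0$.*

**Proof.** Let $S$ be a tail event, that is, $S\in\mathcal F_n^\infty$ for all $n$. By (2), $p(S\cap B)=p(S)p(B)$ for every finite history $B$, and hence for every event $B$. Taking $B=S$ gives $p(S)\in\{0,1\}$.

For each $n$, the variable $\limsup_{j\to\infty}a_{2^jn}$ takes finitely many values, each on a tail event. It is therefore $p$-almost surely a constant $z_n$. On $R$ this variable equals $a_n$. So $p$-almost every path in $R$ equals $z=(z_1,z_2,\dots)$. □

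## 4. Main results

### 4.1. The test

For an integer $L\ge1$, the test $\tau(L)$ runs as follows.

1. Before seeing any data, the expert announces a date $T$.
2. If $a_{2n}\ne a_n$ for some $n$ with $2n\le T$, he passes.
3. Otherwise, having seen $h^T$, he guesses the next $2L$ outcomes. He passes if and only if all his guesses are right.

A message is thus a date $T$ together with a map from $A^T$ to $A^{2L}$. The set $\mathcal M$ of messages is countable.

### 4.2. Main theorem

**Theorem 1.** *For every finite $A$ with at least two elements, $\mathcal P^\star$ is testable. Specifically, if $2^{-L}<\epsilon$, it is $\epsilon$-testable by $\tau(L)$. On every path this test accepts or rejects by date $T+2L$, where $T$ is the date announced at the outset.*

The last sentence holds by construction. The two parts of Definition 1 are supplied by Proposition 4.1 and Corollary 1.

Given $\mu$, let $\mathbf m_T$ be the message that announces $T$ and guesses a most likely block of $2L$ outcomes under $\mu(\cdot\mid h^T)$. Ties and $\mu$-null histories are handled arbitrarily.

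**Proposition 4.1.** *For every $L$ and every $\mu\in\mathcal P^\star$, $V(\mathbf m_T,\mu)\to1$ as $T\to\infty$.*

**Proof.** Let $E_T$ be the event that $\mathbf m_T$ is rejected, and let $E$ be the event that infinitely many $E_T$ occur. Since $\limsup_T\mu(E_T)\le\mu(E)$, it suffices to show that $\mu_\theta(E)=0$ for almost every $\theta$ in a learnable and predictive representation. Fix $\theta$ for which (1) holds and $\mu_\theta$ is sufficient for predictions.

A path outside $R$ passes at step 2 for all large $T$, so $E\subseteq R$. By Proposition 3.1, there is a path $z$ with $\mu_\theta(E\setminus\{z\})=0$. If $\mu_\theta(\{z\})=0$, we are done. Otherwise $\mu_\theta(z^T)$ decreases to the positive limit $\mu_\theta(\{z\})$, so

$$\mu_\theta(z^{T+2L}\mid z^T)=\frac{\mu_\theta(z^{T+2L})}{\mu_\theta(z^T)}\longrightarrow1 .$$

Because $z$ has positive probability, the convergence in (1) holds at $z$. Taking $n=t=T$ and $l=2L$ gives $\mu(z^{T+2L}\mid z^T)\to1$. Whenever this probability exceeds $1/2$, the expert's guess on $z$ is right. Hence $z\notin E$, and $\mu_\theta(E)=0$. □

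We turn to the false expert. Let $\nu$ be the process that tosses an independent fair coin, with faces $0$ and $1$, at each odd date, and sets $a_{2n}=a_n$ at the even dates.

**Proposition 4.2.** *$V(\varphi,\nu)\le2^{-L}$ for every $\varphi\in\Delta(\mathcal M)$.*

**Proof.** Fix a message. Since $\nu(R)=1$, the expert must guess. Exactly $L$ of the dates $T+1,\dots,T+2L$ are odd, and their outcomes are fair tosses, independent of one another and of $h^T$. He gets them all right with probability at most $2^{-L}$. Now average over messages. □

**Corollary 1.** *For every $\varphi$ there is a path $h$, and so a Dirac measure in $\mathcal P^\star$, with $V(\varphi,h)\le2^{-L}$. Moreover, for every $v>0$, the paths with $V(\varphi,h)<v$ have $\nu$-probability at least $1-2^{-L}/v$.*

**Proof.** By Fubini's theorem, $\int V(\varphi,h)\,d\nu(h)=V(\varphi,\nu)\le2^{-L}$. This gives the first claim, and Markov's inequality gives the second. □

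This completes the proof of Theorem 1. As in [1], a single theory in $\mathcal P^\star$ defeats all strategies that announce an early date.²

**Proposition 4.3.** *For every $L$ and $\bar T$ there is $\bar\nu\in\mathcal P^\star$ such that $V(\varphi,\bar\nu)\le2^{-L}+\varphi(T>\bar T)$ for all $\varphi$.*

**Proof.** Let $\bar\nu$ follow $\nu$ through date $\bar T+2L$ and produce $0$ afterwards. For $n>\bar T+2L$, every event in $\mathcal F_n^\infty$ has $\bar\nu$-probability zero or one. So (2) holds and $\bar\nu\in\mathcal P^\star$. A message with $T\le\bar T$ passes with the same probability under $\bar\nu$ as under $\nu$. □

² Proposition 4.3 of [1] is phrased as $V<\epsilon$ when $\varphi(T>\bar T)<\epsilon$, and its proof chooses the test's error below the slack $\epsilon-\varphi(T>\bar T)$. Choosing $2^{-L}$ below that slack gives the same conclusion here.

### 4.3. Discussion

Each assumption on $\mathcal P^\star$ is used once. Predictiveness reduces the repeating paths to at most one atom per parameter. Learnability transfers certainty about the next few outcomes from the parameter to the expert. No uniformity over parameters is needed, because we show that almost every path causes only finitely many rejections.

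The proof uses (1) only with $n=t$. It therefore remains valid if learnability is required only of forecasts about the immediate future, in the manner of weak merging in Kalai and Lehrer [6].

The test $\tau(L)$ is designed for the proof rather than for practice: it passes everyone once the data stop repeating. Definition 1 allows this, since it asks only that each strategy fail against some theory in the class. The frequency test of [1] is more natural statistically, and Appendix A gives a direct proof that it works too. Theorem 1 does not depend on that appendix.

## 5. Concluding remarks

The process $\nu$ keeps introducing new facts, each of which matters forever. A predictive parameter would have to contain all of them, and no such parameter can be learned. The proof turns this tension into a test. On the set $R$ where $\nu$ lives, every theory in $\mathcal P^\star$ almost surely comes to foresee the outcomes, while $\nu$ keeps producing fair tosses.

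## Appendix A. The frequency test

Let $A=\{0,1\}$, and fix disjoint infinite sets $\mathcal N_T\subseteq\{T+1,T+2,\dots\}$ for $T\ge1$. In the test of [1], with parameters $\delta>0$ and $L$, the expert first announces $T$. After seeing $h^T$, he names dates $m_1<\dots<m_L$ in $\mathcal N_T$ and a number $\alpha\in[0,1]$. He passes if and only if $|Y-\alpha|<\delta$, where $Y=(a_{m_1}+\dots+a_{m_L})/L$.

The proof below keeps the strategy of [1]. One second-moment calculation replaces its three lemmas.

**Proposition A.1.** *For this test:*

1. *each $\mu\in\mathcal P^\star$ has a message $\mathbf m$ with $V(\mathbf m,\mu)>1-1/(L\delta^2)$;*
2. *there is $\rho\in\mathcal P$ with $V(\varphi,\rho)\le2\delta+1/L$ for all $\varphi$.*

**Proof.** *Part 1.* Take expectations under the joint law $\lambda(d\theta)\,\mu_\theta(dh)$ of a learnable and predictive representation. By (1),

$$D_T=\sup_{n>T}\big|\mathbb E(a_n\mid\theta,\mathcal F^T)-\mathbb E(a_n\mid\mathcal F^T)\big|$$

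tends to $0$ almost surely. By bounded convergence we can fix $T$ with $\mathbb E D_T^2<1/(2L)$.

Put $X_n=a_n-\mathbb E(a_n\mid\theta)$, so that $\mathbb EX_n^2\le1/4$. For fixed $m$, (2) and bounded convergence give

$$\mathbb E(X_mX_n)=\mathbb E\Big[X_m\big(\mathbb E(a_n\mid\theta,\mathcal F^m)-\mathbb E(a_n\mid\theta)\big)\Big]\longrightarrow0\qquad(n\to\infty).$$

We may therefore choose $m_1<\dots<m_L$ in $\mathcal N_T$, one at a time, with $\mathbb E(X_{m_i}X_{m_j})<1/(4L)$ for $i<j$. Expanding the square yields $\mathbb E\big(Y-\mathbb E(Y\mid\theta)\big)^2\le1/(2L)$.

The expert names these dates and $\alpha=\mathbb E(Y\mid\mathcal F^T)$. Let $Z=\mathbb E(Y\mid\theta,\mathcal F^T)$, the orthogonal projection of $Y$ on the functions of $(\theta,h^T)$. Both $\alpha$ and $\mathbb E(Y\mid\theta)$ are such functions, and $|Z-\alpha|\le D_T$. Hence

$$\mathbb E(Y-\alpha)^2=\mathbb E(Y-Z)^2+\mathbb E(Z-\alpha)^2\le\mathbb E\big(Y-\mathbb E(Y\mid\theta)\big)^2+\mathbb ED_T^2<\frac1L .$$

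Chebyshev's inequality gives the claim.

*Part 2.* We use the process from [1]. Draw $q_1,q_2,\dots$ independently and uniformly from $[0,1]$. Given these, outcomes are independent, have mean $q_T$ on $\mathcal N_T$, and are $0$ at all remaining dates. Call the resulting law $\rho$.

Fix a message. The outcomes on $\mathcal N_T$ are independent of $h^T$. So, given $h^T$, the sum $LY$ takes each value $j\in\{0,\dots,L\}$ with probability

$$\int_0^1\binom Lj q^j(1-q)^{L-j}\,dq=\frac1{L+1}.$$

At most $2\delta L+1$ of these values pass, so the probability of passing is at most $2\delta+1/L$. Now average over messages. □

Averaging over $\rho$ as in Corollary 1 gives, for each $\varphi$, a path $h$ with $V(\varphi,h)\le2\delta+1/L$. Thus, for $0<\epsilon\le1$, the frequency test with $\delta=\epsilon/4$ and any $L>16/\epsilon^3$ also $\epsilon$-tests $\mathcal P^\star$.
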